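# MARINA-P Without a Lyapunov Function: A Short Non-smooth Analysis and a Corrected Polyak Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sokolov and Richtárik (2024) gives convergence rates for MARINA-P, a distributed subgradient method with server-to-worker compression, under constant, Polyak and decreasing stepsizes. We give a shorter analysis, which combines the classical subgradient inequality with one bound on each worker's accumulated error. It uses no Lyapunov function and no auxiliary parameter. For constant and decreasing stepsizes, we obtain the original statements in full, with a sharper constant. The Polyak statement cannot be proved as printed, because it is false: with two workers and Perm$K$ compressors, the expected error can grow exponentially. We prove the claimed bound for a simpler Polyak rule that has the same communication cost and also needs no Lipschitz constants. The argument recovers the companion theorem for EF21-P as well.

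## 1 Introduction

In federated optimization, $n$ workers and a server cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only worker $i$ can evaluate the convex, possibly non-smooth, loss $f_i$.

**Compressed Downlink Communication.** When the server compresses its messages, worker $i$ holds only an approximation $w_i^t$ of the model $x^t$. Subgradients are therefore computed at $w_i^t$ but applied at $x^t$. Sokolov and Richtárik (2024), cited below as [SR], control this mismatch with a parametrized family of Lyapunov functions.

**Measuring Progress at the Server.** A subgradient gives a global affine lower bound, wherever it was computed. The server is thus running an exact subgradient method on affine lower bounds of $f$. It remains to compare the values of these bounds at $x^t$ with the workers' losses. We make this comparison once, for the whole trajectory.

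### 1.1 Notation and Assumptions

We write $[n]:=\{1,\dots,n\}$, $z_+:=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean norm. The assumptions are those of [SR].

**Assumption 1.** The minimum in (1) is attained at some $x^*$.

**Assumption 2.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 3.** Every $f_i$ is Lipschitz with a constant $L_{0,i}>0$.

The symbol $\partial f_i(x)$ denotes an arbitrary measurable choice of subgradient, so $\|\partial f_i(x)\|\le L_{0,i}$. Put
$$R_0:=\|x^0-x^*\|,\qquad \bar L_0:=\frac1n\sum_{i=1}^nL_{0,i},\qquad \widetilde L_0:=\Big(\frac1n\sum_{i=1}^nL_{0,i}^2\Big)^{1/2}\ge\bar L_0.$$
Sums over $t$ run from $0$ to $T-1$, where $T\ge1$. In stepsize formulas, $0/0:=0$.

**Definition 1 (Compressors).** A random map $\mathcal Q$ belongs to $\mathbb U(\omega)$ if $\mathbb E\,\mathcal Q(v)=v$ and $\mathbb E\|\mathcal Q(v)-v\|^2\le\omega\|v\|^2$ for all $v$. A random map $\mathcal C$ belongs to $\mathbb B(\alpha)$, where $0<\alpha\le1$, if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$.

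### 1.2 Related work

**Server-to-worker Compression.** EF21-P and MARINA-P were introduced for smooth problems by Gruntkowska et al. (2023, 2024). The closest work to this one is [SR], which contains the only non-smooth analysis of MARINA-P known to us. Its EF21-P analysis follows a single-node manuscript cited there. The variance recursion (14) below also appears in [SR], and we rederive it.

**Perturbed Iterates.** Separating an exact recursion from an error term is an established technique (Mania et al., 2017). Karimireddy et al. (2019, Theorem III) apply it to non-smooth error feedback on one node, and Islamov et al. (2025) treat the distributed case. Both results concern contractive compressors and constant stepsizes. Bounds on errors summed over time appear in Stich and Karimireddy (2020). Our proof belongs to this line of work. Richtárik et al. (2024) replaced a quadratic mean of constants by an arithmetic mean for smooth EF21, and we obtain an analogous improvement.

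**Polyak Stepsizes from Lower Models.** Polyak's step (Polyak, 1987) projects onto a halfspace containing the minimizers. Devanathan and Boyd (2023) develop this view for general minorants. Schaipp et al. (2024) average linearizations taken at past iterates and evaluate the average at the current one. We use the same idea with an average over workers, and damp the step to account for compression.

**Summary and Our Goal.** These tools are known. Our goal is to combine them into one short argument covering all three stepsize regimes, with no loss in the constants. Table 1 compares the result with the original proof.

*Table 1: Two analyses of MARINA-P, with $\kappa=\sqrt{(1-p)\omega/p}$.*

| | [SR] | Theorem 1 below |
|---|---|---|
| Lyapunov function and descent lemma | needed | not needed |
| Young's inequality with an optimized parameter | needed | not needed |
| Constant in the rate | $\bar L_0^2+2\kappa\bar L_0\widetilde L_0$ | $\bar L_0^2+2\kappa\bar L_0^2$ |
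| Polyak rule | can diverge | converges |

## 2 Contributions

- **A short proof.** Theorem 1 follows from one elementary lemma and the Cauchy–Schwarz inequality. It contains the constant and decreasing stepsize results of [SR].
- **A counterexample to the printed Polyak statement.** Proposition 1 shows that this part of the original theorem has to be changed.
- **The claimed Polyak rate.** Theorem 1 attains it with a rule free of Lipschitz constants. Proposition 2 attains it with a rule closer to the printed one.
- **EF21-P by the same argument.** Theorem 2 recovers all three parts of the EF21-P theorem of [SR], with the original stepsizes.

## 3 MARINA-P

We first recall the method.

> **Algorithm 1 (MARINA-P).** Choose $x^0\in\mathbb R^d$ and $p\in(0,1]$, and set $w_i^0=x^0$ for all $i$. For $t=0,1,\dots$:
>
> 1. Worker $i$ sends $g_i^t=\partial f_i(w_i^t)$ to the server.
> 2. The server forms $g^t=\frac1n\sum_i g_i^t$, chooses $\gamma_t$, and sets $x^{t+1}=x^t-\gamma_tg^t$.
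> 3. The server draws $c^t\sim\mathrm{Bernoulli}(p)$ and compressors $\mathcal Q_i^t\in\mathbb U(\omega)$, and the workers update
> $$w_i^{t+1}=\begin{cases}x^{t+1}&\text{if }c^t=1,\\ w_i^t+\mathcal Q_i^t(x^{t+1}-x^t)&\text{if }c^t=0.\end{cases}\tag{2}$$

The coin and the family $(\mathcal Q_i^t)_{i\in[n]}$ are independent of each other and of the past. The compressors of different workers may be arbitrarily correlated.

The analysis compares two gaps:
$$\Delta_t:=\frac1n\sum_{i=1}^nf_i(w_i^t)-f(x^*),\qquad 
\ell_t:=\frac1n\sum_{i=1}^n\big[f_i(w_i^t)+\langle g_i^t,x^t-w_i^t\rangle\big]-f(x^*).\tag{3}$$
The first uses the workers' losses, and the second uses their linearizations evaluated at $x^t$. Either can be negative.

Let $\bar w_i^T:=\frac1T\sum_tw_i^t$ and $\widehat w_i^T:=\sum_t\gamma_tw_i^t/\sum_t\gamma_t$. As in [SR], the errors to be bounded are
$$\bar{\mathcal E}_T:=\mathbb E\Big[\frac1n\sum_{i=1}^nf_i(\bar w_i^T)-f(x^*)\Big],\qquad 
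\widehat{\mathcal E}_T:=\mathbb E\Big[\frac1n\sum_{i=1}^nf_i(\widehat w_i^T)-f(x^*)\Big].$$

**Theorem 1.** *Let Assumptions 1–3 hold. Put $\kappa:=\sqrt{(1-p)\omega/p}$ and fix any $B\ge(1+2\kappa)\bar L_0^2$. Algorithm 1 has the following guarantees.*

**1. (Constant stepsize).** *If $\gamma_t=\gamma>0$, then*
$$\bar{\mathcal E}_T\le\frac{R_0^2}{2\gamma T}+\frac{B\gamma}2.$$
*In particular, $\gamma=R_0/\sqrt{BT}$ gives $\bar{\mathcal E}_T\le R_0\sqrt{B/T}$.*

**2. (Polyak stepsize).** *If*
$$\gamma_t=\frac{(\ell_t)_+}{(1+\kappa)\|g^t\|^2},\tag{4}$$
*then $\bar{\mathcal E}_T\le R_0\sqrt{B/T}$.*

**3. (Decreasing stepsize).** *If $\gamma_t=\gamma_0/\sqrt{t+1}$ with $\gamma_0>0$, then*
$$\widehat{\mathcal E}_T\le\frac{R_0^2+2\gamma_0^2B\log(T+1)}{2\gamma_0\sqrt T}.$$
*In particular, $\gamma_0=R_0/\sqrt{2B\log(T+1)}$ gives $\widehat{\mathcal E}_T\le R_0\sqrt{2B\log(T+1)/T}$.*

Let us compare this with the theorem in Section 4 of [SR]. Its initial Lyapunov value is $V^0=R_0^2$, because $w_i^0=x^0$. Its constant
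$$\widetilde B_*:=\bar L_0^2+2\kappa\bar L_0\widetilde L_0$$
is an admissible value of $B$. For this value, part 1 is the original statement, part 3 is the original statement with the bound halved, and part 2 gives the original bound for a different stepsize. The smallest admissible $B$ is strictly below $\widetilde B_*$ whenever $\kappa>0$ and the $L_{0,i}$ are not all equal.

**Remark 1.** Rule (4) needs $f(x^*)$ and $\kappa$, as does the original rule. The original rule also needs the scalar $f_i(w_i^t)$ from each worker. For (4), the worker sends $f_i(w_i^t)-\langle g_i^t,w_i^t\rangle$ instead. The server obtains $\ell_t$ by averaging these scalars and adding $\langle g^t,x^t\rangle-f(x^*)$.

**Corollary 1.** *Suppose each compressed message has at most $\zeta\in(0,d]$ nonzero entries in expectation. Take $p=\zeta/d$ and $B=(1+2\kappa)\bar L_0^2$. With the tuned constant stepsize or with (4), we have $\bar{\mathcal E}_T\le\varepsilon$ as soon as*
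$$T\ge\frac{\bar L_0^2R_0^2}{\varepsilon^2}\Big(1+2\sqrt{\omega(d/\zeta-1)}\Big).$$
*Each worker receives at most $d+2\zeta T$ entries in expectation.*

### 3.1 Why the Polyak Stepsize Must Change

Put $a_t:=\|g^t\|$ and $b_t:=(\frac1n\sum_i\|g_i^t\|^2)^{1/2}$. The Polyak statement of [SR] asserts that $\bar{\mathcal E}_T\le R_0\sqrt{\widetilde B_*/T}$ for
$$\gamma_t=\frac{\Delta_t}{a_t^2+2\kappa a_tb_t}.\tag{5}$$

**Proposition 1.** *There is an instance satisfying Assumptions 1–3, with $n=d=2$, $f_1=f_2$, $R_0=1$, Perm$K$ compressors and $p=1/101$, on which (5) is always well defined and positive, and*
$$\bar{\mathcal E}_T\ge\frac{(1+4\cdot10^{-5})^{T-2}}{82\,T}\qquad\text{for all }T\ge2.$$
*In particular, $\bar{\mathcal E}_T\to\infty$.*

The gap in the original proof is as follows. For each fixed $\lambda>0$, it derives a descent inequality for
$$V_\lambda^t=\|x^t-x^*\|^2+\frac1{\lambda pn}\sum_{i=1}^n\|w_i^t-x^t\|^2,$$
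in which the coefficient of $\gamma_t^2$ is
$$D_t(\lambda):=\lambda b_t^2+(1+\kappa^2/\lambda)\,a_t^2.\tag{6}$$
Rule (5) comes from choosing $\lambda=\kappa a_t/b_t$. This changes the Lyapunov function from round to round, so the inequalities no longer telescope. Keeping $\lambda$ fixed restores the bound, at the price of knowing $\bar L_0/\widetilde L_0$.

**Proposition 2.** *Let Assumptions 1–3 hold, let $\kappa>0$, and put $\lambda_*:=\kappa\bar L_0/\widetilde L_0$. If*
$$\gamma_t=(\Delta_t)_+/D_t(\lambda_*),\tag{7}$$
*then $\bar{\mathcal E}_T\le R_0\sqrt{\widetilde B_*/T}$.*

When $\kappa=0$, we have $w_i^t=x^t$, and (5) equals (4). When $n=1$ and $\kappa>0$, rule (5) equals (7). The printed statement therefore holds in these two cases.

## 4 EF21-P

In EF21-P, all workers share one point $w^t$. Starting from $w^0=x^0$, the method iterates
$$g^t=\frac1n\sum_{i=1}^n\partial f_i(w^t),\qquad x^{t+1}=x^t-\gamma_tg^t,\qquad w^{t+1}=w^t+\mathcal C^t(x^{t+1}-w^t),\tag{8}$$
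where $\mathcal C^t\in\mathbb B(\alpha)$ is independent of the past. Define $\bar{\mathcal E}_T$ and $\widehat{\mathcal E}_T$ as before, with $w_i^t=w^t$.

**Theorem 2.** *Let Assumptions 1–3 hold, and put*
$$\kappa:=\frac{\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}},\qquad B:=(1+2\kappa)\bar L_0^2.$$
*Then all three parts of Theorem 1 hold for (8). Part 2 also holds for*
$$\gamma_t=\frac{f(w^t)-f(x^*)}{(1+2\kappa)\|g^t\|^2}.$$

Here $1+2\kappa$ and $\bar L_0$ are the constants $B_*$ and $L_0$ of [SR]. Theorem 2 thus contains the theorem in their Section 3, including its Polyak rule.

## 5 Conclusion and Future Directions

For both methods, compression enters the analysis through a single number $\kappa$, which bounds a worker's accumulated error relative to the server's accumulated steps. This gives the rates of [SR] directly, once the Polyak rule for MARINA-P is corrected.

Our counterexample uses a value of $p$ that the original theorem allows, but which is smaller than the value $\zeta/d$ used in the corollary and experiments of [SR]. We have not settled the behavior of (5) for that particular value, and we have not compared the rules numerically.

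## References

- N. Devanathan and S. Boyd. Polyak minorant method for convex optimization. arXiv:2310.07922, 2023.
- K. Gruntkowska, A. Tyurin and P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. *ICML*, 2023.
- K. Gruntkowska, A. Tyurin and P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. *NeurIPS*, 2024.
- R. Islamov, Y. As and I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025. arXiv:2505.06053.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019. arXiv:1901.09847.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.
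- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- P. Richtárik, E. Gasanov and K. Burlachenko. Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants. arXiv:2402.10774, 2024.
- F. Schaipp, R. Ohana, M. Eickenberg, A. Defazio and R. M. Gower. MoMo: Momentum models for adaptive learning rates. *ICML*, 2024. arXiv:2305.07583.
- [SR] I. Sokolov and P. Richtárik. MARINA-P: Superior performance in non-smooth federated optimization with adaptive stepsizes. arXiv:2412.17082, 2024.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020.
- R. Szlendak, A. Tyurin and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.

# APPENDIX

## A Basic Facts and Inequalities

For a random sequence $z=(z_0,\dots,z_{T-1})$ of scalars or vectors, define
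$$\|z\|_T:=\Big(\sum_t\mathbb E\|z_t\|^2\Big)^{1/2}.\tag{9}$$
This is an $L^2$ norm, so it satisfies the triangle inequality. In the next two facts, $\mu_0,\dots,\mu_{T-1}$ are deterministic positive weights.

**Cauchy–Schwarz inequality:** For scalar $z$,
$$\sum_t\mu_t\,\mathbb E|z_t|\le\Big(\sum_t\mu_t^2\Big)^{1/2}\|z\|_T.\tag{10}$$

**Jensen's inequality:** By convexity of each $f_i$,
$$\frac1n\sum_{i=1}^nf_i\Big(\frac{\sum_t\mu_tw_i^t}{\sum_t\mu_t}\Big)-f(x^*)\le\frac{\sum_t\mu_t\Delta_t}{\sum_t\mu_t}.\tag{11}$$

## B Missing Proofs For MARINA-P

The proof of Theorem 1 consists of Lemma 1 and Section B.1. Throughout, $s^t:=\gamma_tg^t$ is the server's step and $e_i^t:=w_i^t-x^t$ is the error of worker $i$. Note that $\|g^t\|\le\bar L_0$.

**Lemma 1 (Key bounds).** *Let Assumptions 1–3 hold, and let each $\gamma_t\ge0$ be determined before the random draws of round $t$.*

**1.** *On every trajectory, $\ell_t\le\langle g^t,x^t-x^*\rangle$ and*
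$$2\sum_t\gamma_t\ell_t\le R_0^2+\sum_t\|s^t\|^2.\tag{12}$$

**2.** *If $\|s\|_T<\infty$, then*
$$\|e_i\|_T\le\kappa\|s\|_T\quad\text{for all }i,\qquad\text{and hence}\qquad\|\Delta-\ell\|_T\le\kappa\bar L_0\|s\|_T.\tag{13}$$

*Proof.* **1.** Averaging the inequalities $f_i(w_i^t)+\langle g_i^t,x^*-w_i^t\rangle\le f_i(x^*)$ gives $\ell_t\le\langle g^t,x^t-x^*\rangle$. Therefore
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\gamma_t\ell_t+\|s^t\|^2.$$
Summing over $t$ gives (12).

**2.** With probability $p$, we have $e_i^{t+1}=0$. Otherwise $e_i^{t+1}=e_i^t+\big(\mathcal Q_i^t(-s^t)+s^t\big)$. Given the past, the term in parentheses has mean zero and second moment at most $\omega\|s^t\|^2$. Thus
$$\mathbb E\|e_i^{t+1}\|^2\le(1-p)\big(\mathbb E\|e_i^t\|^2+\omega\,\mathbb E\|s^t\|^2\big).\tag{14}$$
Since $e_i^0=0$, all these terms are finite for $t<T$, and summing gives
$$\|e_i\|_T^2\le(1-p)\big(\|e_i\|_T^2+\omega\|s\|_T^2\big).$$
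This rearranges to the first bound in (13). The second follows from the triangle inequality, because $|\Delta_t-\ell_t|\le\frac1n\sum_iL_{0,i}\|e_i^t\|$ by (3). ∎

### B.1 Proof of Theorem 1

**Constant and decreasing stepsizes.** Let $(\gamma_t)$ be any deterministic positive sequence, and put $\Gamma:=\sum_t\gamma_t^2$. Then $\|s\|_T\le\bar L_0\sqrt\Gamma$. Write $\Delta_t=\ell_t+(\Delta_t-\ell_t)$. Applying (12) to the first term, and (10) and (13) to the second, gives
$$2\sum_t\gamma_t\,\mathbb E\Delta_t\le R_0^2+\|s\|_T^2+2\sqrt\Gamma\,\kappa\bar L_0\|s\|_T\le R_0^2+B\Gamma.$$
By (11),
$$\widehat{\mathcal E}_T\le\frac{R_0^2+B\sum_t\gamma_t^2}{2\sum_t\gamma_t}.$$
For $\gamma_t=\gamma$, we have $\widehat{\mathcal E}_T=\bar{\mathcal E}_T$, which proves part 1. For part 3, use $\sum_t\gamma_t\ge\gamma_0\sqrt T$ and $\sum_t\gamma_t^2\le2\gamma_0^2\log(T+1)$. The latter follows by summing $1/k\le2\log(1+1/k)$ over $k=1,\dots,T$. The tuned bounds follow by substitution.

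**Polyak stepsize.** If $g^t=0$, then $\ell_t\le0$ by Lemma 1. So (4) is well defined, and $(\ell_t)_+=(1+\kappa)\gamma_t\|g^t\|^2$ in every round. Consequently,
$$\gamma_t\ell_t=(1+\kappa)\|s^t\|^2,\qquad(\ell_t)_+\le(1+\kappa)\bar L_0\|s^t\|.$$
The identity turns (12) into $(1+2\kappa)\sum_t\|s^t\|^2\le R_0^2$, so $\|s\|_T\le R_0/\sqrt{1+2\kappa}$. Now (11) and (10) with $\mu_t=1$, followed by (13), give
$$\bar{\mathcal E}_T\le\frac{\|\ell_+\|_T+\|\Delta-\ell\|_T}{\sqrt T}\le\frac{(1+2\kappa)\bar L_0\|s\|_T}{\sqrt T}\le R_0\sqrt{\frac BT}.\qquad∎$$

### B.2 Proof of Corollary 1

For $p=\zeta/d$, we have $\kappa^2=\omega(d/\zeta-1)$, so the condition on $T$ says that $R_0\sqrt{B/T}\le\varepsilon$. Sending $x^0$ costs $d$ entries. Each round costs at most $pd+(1-p)\zeta\le2\zeta$ entries in expectation. ∎

### B.3 Proof of Proposition 1

**The instance.** For $n=d=2$, the Perm$K$ compressors (Szlendak et al., 2022) assign the vectors $(2v_1,0)$ and $(0,2v_2)$ to the two workers in uniformly random order. They are unbiased and satisfy $\|\mathcal Q_i(v)-v\|=\|v\|$. Hence $\omega=1$, and $p=1/101$ gives $\kappa=10$.

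From now on, we write points in the orthonormal coordinates $u=(x_1+x_2)/\sqrt2$ and $y=(x_1-x_2)/\sqrt2$. In these coordinates,
$$\mathcal Q_1(\delta,0)=(\delta,\sigma\delta),\qquad\mathcal Q_2(\delta,0)=(\delta,-\sigma\delta),\tag{15}$$
where $\sigma$ is a uniform random sign. Take $x^0=(1,0)$ and
$$f_1(u,y)=f_2(u,y)=\max\{u,\;200|y|-u\}.$$
This function is convex and Lipschitz. It is at least the average $100|y|$ of its two branches, so $x^*=0$ is a minimizer and $f(x^*)=0$. Where the branches tie, we select the subgradient $(1,0)$.

**The trajectory.** We show by induction that
$$x^t=(u_t,0),\qquad w_1^t=(u_t,y_t),\qquad w_2^t=(u_t,-y_t),\qquad u_t>0.$$
This holds at $t=0$, with $u_0=1$ and $y_0=0$. If it holds at time $t$, there are two cases.

*Case 1: $100|y_t|\le u_t$.* Both subgradients are $(1,0)$, so $a_t=b_t=1$ and $\Delta_t=u_t$. Rule (5) gives $\gamma_t=u_t/21$. The server moves by $(\delta_t,0)$, where $\delta_t=-u_t/21$.

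*Case 2: $100|y_t|>u_t$.* The two subgradients are $(-1,200)$ and $(-1,-200)$, in some order. So $g^t=(-1,0)$, $a_t=1$, $b_t<201$, and $\Delta_t=200|y_t|-u_t>100|y_t|$. The server moves by $(\delta_t,0)$, where
$$\delta_t=\gamma_t=\frac{\Delta_t}{1+20b_t}>\frac{|y_t|}{41}.$$

In both cases, $\gamma_t>0$ and $u_{t+1}=u_t+\delta_t>0$. By (2) and (15), the claimed form persists, with $y_{t+1}=(1-c^t)(y_t+\sigma_t\delta_t)$. Writing $\mathbb E_t$ for expectation given the past, we get
$$\mathbb E_t|y_{t+1}|=\frac{100}{101}\cdot\frac{|y_t+\delta_t|+|y_t-\delta_t|}2=\frac{100}{101}\max\{|y_t|,|\delta_t|\}.$$

**Growth.** Put $\Phi_t:=u_t+2|y_t|$ and $q:=1+4\cdot10^{-5}$. In Case 1, $\Phi_t\le1.02\,u_t$, and so
$$\mathbb E_t\Phi_{t+1}\ge\frac{20}{21}u_t+\frac{200}{101}\cdot\frac{u_t}{21}>1.04\,u_t\ge q\,\Phi_t.$$
In Case 2, $\Phi_t<102|y_t|$, and so
$$\mathbb E_t\Phi_{t+1}\ge u_t+\frac{|y_t|}{41}+\frac{200}{101}|y_t|=\Phi_t+\frac{19}{4141}|y_t|\ge q\,\Phi_t.$$
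Since $\Phi_0=1$, it follows that $\mathbb E\Phi_t\ge q^t$.

Moreover, $u_{t+1}=\frac{20}{21}u_t$ in Case 1, and $u_{t+1}\ge u_t+|y_t|/41$ in Case 2. Either way, $u_{t+1}\ge\Phi_t/82$. Finally, $f_i(u,y)\ge u$ and every $u_t$ is positive, so for $T\ge2$,
$$\bar{\mathcal E}_T\ge\frac1T\sum_t\mathbb Eu_t\ge\frac{\mathbb Eu_{T-1}}T\ge\frac{q^{T-2}}{82\,T}.\qquad∎$$

### B.4 Proof of Proposition 2

This is the fixed-parameter computation of [SR], carried out through Lemma 1. Write $\lambda=\lambda_*$, $D_t=D_t(\lambda_*)$ and $m_t:=\max_i\|w_i^t-x^*\|$.

Convexity gives $\Delta_t\le b_tm_t$. In particular, $D_t=0$ forces $\Delta_t\le0$, so (7) is well defined. Since $a_t\le\bar L_0$ and $b_t\le\widetilde L_0$, we have $\lambda b_t^2\le D_t\le\widetilde B_*$. Hence $h_t:=\gamma_t\Delta_t=\gamma_t^2D_t$ satisfies
$$\frac{(\Delta_t)_+^2}{\widetilde B_*}\le h_t\le\frac{m_t^2}\lambda.$$
Also $\|s^t\|^2\le h_t$. Induction using (14) therefore shows that all iterates are square integrable and that $\mathbb Eh_t<\infty$.

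By (3) and Young's inequality,
$$2\gamma_t(\Delta_t-\ell_t)\le\lambda\gamma_t^2b_t^2+\frac1{\lambda n}\sum_{i=1}^n\|e_i^t\|^2.$$
Sum over $t$, add (12), take expectations, and apply (13). This gives
$$2\sum_t\mathbb Eh_t\le R_0^2+\lambda\sum_t\mathbb E[\gamma_t^2b_t^2]+\Big(1+\frac{\kappa^2}\lambda\Big)\|s\|_T^2=R_0^2+\sum_t\mathbb Eh_t.$$
Thus $\|\Delta_+\|_T^2\le\widetilde B_*R_0^2$. By (11) and (10), $\bar{\mathcal E}_T\le\|\Delta_+\|_T/\sqrt T\le R_0\sqrt{\widetilde B_*/T}$. ∎

## C Missing Proofs For EF21-P

### C.1 Proof of Theorem 2

The vector $g^t$ in (8) is a subgradient of the $\bar L_0$-Lipschitz function $f$ at $w^t$. We may therefore regard $f$ as the loss of a single worker.

Put $e^t:=w^t-x^t$ and $s^t:=\gamma_tg^t$. Since $w^t-x^{t+1}=e^t+s^t$, Definition 1 gives
$$\mathbb E\|e^{t+1}\|^2\le(1-\alpha)\,\mathbb E\|e^t+s^t\|^2.$$
Like (14), this shows that $e^{t+1}$ is square integrable whenever $e^t$ and $s^t$ are. If $\|s\|_T<\infty$, then summing and using $e^0=0$ yields
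$$\|e\|_T\le\sqrt{1-\alpha}\,\big(\|e\|_T+\|s\|_T\big),\qquad\text{that is,}\qquad\|e\|_T\le\kappa\|s\|_T.$$

Hence Lemma 1 holds for (8) with this value of $\kappa$. Sections B.1 and B.4 use the workers' update only through that lemma and the square integrability just noted, so both apply with $n=1$. Section B.1 gives the three parts of Theorem 1. Since $f(w^t)\ge f(x^*)$, the additional stepsize in Theorem 2 equals (7) when $\kappa>0$, and it equals (4) when $\kappa=0$. ∎
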